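\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bx}{\mathbf{x}}

\begin{document}

\title{Tight Bounds for Strategyproof Egalitarian Obnoxious Facility Location on an Interval}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An undesirable facility is to be placed on a closed interval inhabited by $n$ agents. Each agent reports a private location and wishes to maximize his expected distance from the facility. The planner has the egalitarian objective: to maximize the expected distance between the facility and the nearest agent. Feigenbaum and Sethuraman showed that deterministic strategyproof mechanisms have unbounded approximation ratio for this objective, and that randomized ones have ratio at least $\frac32$. The best published upper bound is $O(\sqrt n)$.

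We prove that the optimal ratio of randomized mechanisms that are strategyproof in expectation is $\Theta(\log^{3/2}n)$. The mechanism combines two rules. One works when there are few large gaps between the agents. The other works when there are many, and uses the positions of some gaps to predict the position of another. The matching lower bound holds for every strategyproof mechanism, and uses profiles whose gaps form a sparse random Cantor set.
\end{abstract}

\section{Introduction}

A town that must put a landfill somewhere along a road will want to keep it away from every house. If the planner knows where the houses are, she can use the middle of the longest empty stretch, or an end of the road. If she has to ask the residents, that rule can be manipulated: a resident who lives next to the longest empty stretch can claim to live inside it, and so send the landfill elsewhere. We determine, up to a constant factor, how much she must lose in order to prevent such behavior.

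More precisely, $n$ agents report locations in an interval, and the utility of an agent is his distance from the facility. A randomized mechanism maps the reports to a lottery over the interval. It is \emph{strategyproof} if no agent can increase his expected utility by lying. We measure it by the \emph{egalitarian} objective, the expectation of the smallest utility, and compare this with the optimum in the worst case, as in the framework of Procaccia and Tennenholtz \cite{PT}.

The strategic obnoxious facility problem is due to Cheng, Yu and Zhang \cite{CYZ}, who studied the sum of utilities. Ibara and Nagamochi \cite{IN} and Feigenbaum and Sethuraman \cite{FS} characterized its deterministic strategyproof mechanisms, which use at most two locations. It follows that their egalitarian ratio is unbounded. For randomized mechanisms, Feigenbaum and Sethuraman proved a lower bound of $\frac32$ (see also \cite{FLSWZ}). Chan, Lin and Wang \cite{CLW} gave an upper bound of $O(\sqrt n)$. To our knowledge, every published lower bound is a constant, and no published upper bound has smaller order than $\sqrt n$. The problem is quite different when the objective is the minimum of the expected utilities \cite{LABRW}, or when locations are public \cite{LPS}. See \cite{survey} for a survey of the area.

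Our results are the following.
\begin{itemize}
\item We give a randomized strategyproof mechanism with egalitarian approximation ratio $O(\log^{3/2}n)$ (Section 3).
\item We show that, on profiles with many agents, every strategyproof mechanism yields a family of lotteries that depends only on the set of occupied points and satisfies two simple inequalities (Section 4).
\item We use these inequalities to prove that every randomized strategyproof mechanism has egalitarian ratio $\Omega(\log^{3/2}n)$ (Section 5).
\end{itemize}
In both bounds a factor of $\log n$ comes from the unknown length of the largest gap, and a factor of $\sqrt{\log n}$ comes from placing the facility well inside a gap of known length.

Several ingredients have precedents. The lower bound starts from the idea in \cite{FS} of letting a crowd of agents fill an empty stretch one at a time. Our first rule uses exponentially increasing stopping probabilities, as in Awerbuch, Azar, Fiat and Leighton \cite{AAFL}. Our second rule predicts at a random scale and is analyzed by telescoping, as in Drucker \cite{Dr} and Qiao and Valiant \cite{QV}. The geometric gap lengths in the lower bound play the role of the exponential values in the money-burning bound of Hartline and Roughgarden \cite{HR}, and one step of that proof is modeled on the Mecke formula for Poisson processes \cite{LP}.

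\section{Model}

Let $I=[0,1]$ and $n\ge2$. A profile is a vector $\bx=(x_1,\dots,x_n)\in I^n$, and $(x_i',\bx_{-i})$ is the profile in which $x_i$ is replaced by $x_i'$. A lottery is a probability distribution on $I$, and a mechanism $f$ for $n$ agents assigns a lottery to each profile. An agent at $t$ has utility $U_\nu(t)=\E_{Y\sim\nu}|t-Y|$ for the lottery $\nu$.

\begin{definition}
A mechanism $f$ is strategyproof if $U_{f(\bx)}(x_i)\ge U_{f(x_i',\bx_{-i})}(x_i)$ for all $\bx$, $i$ and $x_i'$.
\end{definition}

A mixture of strategyproof mechanisms, with weights independent of the reports, is strategyproof. The egalitarian benefit of a lottery and the optimal benefit are
\[
sb(\bx,\nu)=\E_{Y\sim\nu}\min_i|x_i-Y|,\qquad OPT(\bx)=\max_{y\in I}\min_i|x_i-y|.
\]
The approximation ratio of $f$ is $\sup_{\bx}OPT(\bx)/sb(\bx,f(\bx))$. Logarithms are to base $2$, and $z^+=\max\{z,0\}$ for a number $z$. A closed interval $J$ has endpoints $J^-\le J^+$ and length $|J|$. All implied constants are absolute.

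We describe a lottery $\nu$ by its distribution function $F(t)=\nu([0,t])$ and its \emph{potential}
\[
\Psi(t)=\E_{Y\sim\nu}(t-Y)^+=\int_0^tF(s)\,ds .
\]
Since $|t-Y|=2(t-Y)^+-t+Y$, we have
\begin{equation}\label{eq:pot}
U_\nu(t)=2\Psi(t)-t+U_\nu(0),\qquad U_\nu(0)=1-U_\nu(1)=1-\Psi(1).
\end{equation}
Call a function on $I$ \emph{admissible} if it is convex, nondecreasing, $1$-Lipschitz and zero at $0$. The admissible functions are exactly the potentials of lotteries. The jump in the slope of a potential at $y\in(0,1)$ is the probability of the location $y$.

\section{A Randomized Mechanism for the Egalitarian Objective}

In this section we construct an $O(\log^{3/2}n)$-approximate strategyproof mechanism. All of its lotteries have mean $\frac12$, so by \eqref{eq:pot} each agent simply wants the potential to be large at his own location.

\begin{definition}
A \emph{rule} assigns an admissible function $\psi_\bx$ to each profile. It is \emph{truthful} if $\psi_\bx(x_i)\ge\psi_{(x_i',\bx_{-i})}(x_i)$ for all $\bx$, $i$ and $x_i'$. Its \emph{induced mechanism} returns the lottery with potential $\max\{\frac12\psi_\bx(t),\,t-\frac12\}$.
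\end{definition}

This maximum is admissible and equals $\frac12$ at $t=1$. Hence, by \eqref{eq:pot}, a truthful rule induces a strategyproof mechanism. On $[0,\frac12]$ the maximum equals $\frac12\psi_\bx$. So if the slope of $\psi_\bx$ jumps by $\sigma$ at $y\in(0,\frac12)$, the facility is placed at $y$ with probability $\sigma/2$.

Let $c=\max\{c_0,\lceil\sqrt{\log n+6}\,\rceil\}$, where $c_0$ is a sufficiently large integer constant, and let $T=4^c$. Fix a length $g=2^{-s}$ with $s\in\{3,\dots,\lceil\log n\rceil+5\}$. For $x=1,\dots,\frac1{2g}$, \emph{cell} $x$ is the open interval $((x-\frac12)g,\,xg)$. There are at most $2^{c^2}$ cells. An interval is \emph{empty} if it contains no reported location. Our first rule handles profiles with few empty cells.

\begin{theorem}\label{thm:few}
There is a strategyproof mechanism, depending on $g$, that obtains benefit $\Omega(g/c)$ whenever $(0,\frac12)$ contains an empty open interval of length $4g$ and fewer than $3T$ cells are empty.
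\end{theorem}

\begin{proof}
Let $b=2c+3$ and $u=g/b$. For every multiple $z$ of $u$ in $(0,\frac12]$, independently draw $r_z\in\{2b,\dots,3b\}$ so that $\Pr(r_z\le r)=2^{r-3b}$ for $r$ in this range. Say that $z$ \emph{fires} if $(z-r_zu,z)$ is empty and contained in $(0,\frac12)$. Let $\psi_\bx(t)$ be the maximum of $0$ and the numbers $t-z$ over all $z$ that fire.

For every outcome of the draws this rule is truthful. Indeed, only points $z<x_i$ contribute to the value at $x_i$. If such a point fires when agent $i$ lies, then it also fires when he tells the truth, since its interval does not contain $x_i$. We use the induced mechanism.

Let the \emph{age} of $z$ be the largest integer $r$ for which $(z-ru,z)$ is empty and contained in $(0,\frac12)$. Let $P_z$ be the probability that $z$ is the leftmost point that fires. Some point has age at least $3b$, so $\sum_zP_z=1$.

Each maximal empty subinterval of $(0,\frac12)$ gives rise to at most one point of age exactly $2b$. If it does, it has length at least $2g$ and contains an empty cell. The points of age $2b$ therefore contribute at most $3T\cdot2^{-b}<\frac12$ to $\sum_zP_z$. Points of smaller age never fire.

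If $z$ has age greater than $2b$, then $z-u$ fires with at least half the probability that $z$ does, so $P_{z-u}\ge P_z/2$. Moreover, $z-u$ is at distance at least $u$ from every agent. So with probability at least $\frac14$, the slope of $\psi_\bx$ jumps by $1$ at a point of $(0,\frac12)$ with benefit at least $u$. The expected benefit is at least $u/8$.
\end{proof}

When many cells are empty, the rule will stand at one of them and look back at the earlier ones. It then guesses both the distance to a later group of empty cells and the size of that group. The next lemma shows that $O(c)$ guesses are enough. Put $i_0=\lceil2\log c\rceil$.

\begin{lemma}\label{lem:predict}
Let $e_1<\dots<e_m$ be integers in $[1,2^{c^2}]$ with $m\ge3T$, and write $\lambda(p,q)=\log(e_q-e_p)$ for $p<q$. Choose $j\in\{1,\dots,c\}$ and $k\in\{T+1,\dots,2T\}$ uniformly and independently, and put $K=2^j$. With probability at least $\frac14$, there are $i\in\{0,\dots,i_0\}$ and at least $2^{i-1}K$ indices $q>k$ for which $\ell=\lfloor\lambda(k,q)\rfloor$ satisfies:
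\begin{enumerate}
\item[(a)] $|\ell-\lambda(k-K,k)|\le200c\,2^{-i/2}+3$;
\item[(b)] fewer than $2^{i+1}K$ of the integers $e_p$ lie in $(e_k,\,e_k+2^{\ell+1})$.
\end{enumerate}
\end{lemma}

\begin{proof}
As $c$ is large, $2^{i_0+1}K\le T$, so all indices used below exist. For $1\le s\le T$ let $\Lambda(s)=\E_k\lambda(k,k+s)$. This function is nondecreasing, with values in $[0,c^2]$. Telescoping over $j$ gives
\begin{equation}\label{eq:tele}
\E_j[\Lambda(K)-\Lambda(K/2)]\le c,\qquad \E_j[\Lambda(2^rK)-\Lambda(K)]\le rc\quad(1\le r\le i_0+1).
\end{equation}
For fixed $j$, replacing $k$ by $k\pm K$ changes its law by at most $2^{-c}$ in total variation. Define the nonnegative quantities
\begin{align*}
Y_i(k)&=2^{-i}\sum_{r=1}^{2^i}\bigl[\lambda(k-K,k+rK)-\lambda(k,k+rK)\bigr]\qquad(1\le i\le i_0),\\
Z(k)&=\bigl[\lambda(k-K,k+K)-\lambda(k-K,k)\bigr]+\bigl[\lambda(k-K,k+K)-\lambda(k,k+K/2)\bigr].
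\end{align*}
By \eqref{eq:tele}, $\E Z(k)\le4c$ and
\[
\E Y_i(k)\le2^{-i}\,\E_j\bigl[\Lambda((2^i+1)K)-\Lambda(K)\bigr]+c^22^{-c}\le(i+2)c\,2^{-i}.
\]

Let $a(k)=\lambda(k,k+K)$, and let $t(k)\ge K$ be the number of $q>k$ with $e_q-e_k<2^{\lfloor a(k)\rfloor+2}$. Put $i(k)=\lfloor\log(t(k)/K)\rfloor$. Consider three events.
\begin{enumerate}
\item $Z(k)\le200c$, and $Y_i(k)\le200c\,2^{-i/2}$ for all $1\le i\le i_0$. By Markov's inequality this fails with probability at most $\frac1{200}\bigl(4+\sum_{i\ge1}(i+2)2^{-i/2}\bigr)<\frac1{10}$.
\item $i(k)\le i_0$. If this fails, then $e_q-e_k<4(e_{k+K}-e_k)$ for all $q\le k+(2^{i_0}+1)K$. Every bracket in $Y_{i_0}(k+K)$ then exceeds $\log\frac43$. By Markov's inequality this has probability $O((\log c)/c)$.
\item $i(k)=0$ or $i(k-K)\ge1$. This fails with probability at most $\min\{\Pr(i(k)\ge1),\,\Pr(i(k)=0)+2^{-c}\}\le\frac12+2^{-c}$.
\end{enumerate}
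All three hold with probability at least $\frac14$. Assume that they do, and put $i=i(k)$, $a=a(k)$ and $a'=\lambda(k-K,k)$. Every $q\in(k,k+t(k)]$ has $\ell\le\lfloor a\rfloor+1$, and hence satisfies (b). There are two cases.
\begin{enumerate}
\item $i=0$. Take the indices $q\in[k+K/2,\,k+K]$. They satisfy $|\lambda(k,q)-a'|\le Z(k)$, which gives (a).
\item $i\ge1$. Take the indices $q\in[k+K,\,k+t(k)]$. There are at least $2^{i-1}K$ of them, and each has $|\ell-a|\le1$. Since $i(k-K)\ge1$, we have $a\le\lambda(k-K,k+K)<a'+2$. For every $r\le2^i$ we have $a'\le\lambda(k-K,k+rK)$ and $\lambda(k,k+rK)<a+2$. Hence $a'\le a+2+Y_i(k)$, and (a) follows.\qedhere
\end{enumerate}
\end{proof}

\begin{theorem}\label{thm:many}
There is a strategyproof mechanism, depending on $g$, that obtains benefit $\Omega(g/c)$ whenever at least $3T$ cells are empty.
\end{theorem}

\begin{proof}
We measure locations and function values in units of $g$, so that cell $x$ is $(x-\frac12,x)$. Make the following choices, independently of the reports. Choose $j\in\{1,\dots,c\}$ and $r\in\{0,1,2,3\}$ uniformly, and put $K=2^j$. Choose $(i,v)$ uniformly from
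\[
V=\{(i,v)\in\mathbb Z^2:\ 0\le i\le i_0,\ |v|\le206c\,2^{-i/2}\},
\]
a set of size $O(c)$. Finally, independently \emph{mark} each cell with probability $1/T$, and independently \emph{select} each cell with probability $p=1/(2^{i+1}K)$.

A cell $x$ is \emph{active} if it is empty and marked, and at least $K$ empty cells lie to its left. In that case let $x'$ be the $K$th nearest of these. Let $\ell$ be the least integer with $\ell\ge\log(x-x')+v$ and $\ell\equiv r\pmod4$, and put $d=2^\ell$. Let $W$ be the set of selected empty cells $y$ with $d\le y-x<2d$. Define
\begin{align*}
D_x(t)&=\max_{y\in W}\Bigl(\bigl|t-(y-\tfrac14)\bigr|-\tfrac14\Bigr)\qquad(D_x=0\text{ if }W=\emptyset),\\
\gamma_x(t)&=\max\Bigl\{0,\ \ \tfrac12\bigl(t-x-\tfrac d4\bigr)+\tfrac1{32}D_x(t),\ \ t-x-2d\Bigr\}.
\end{align*}
The term of $D_x$ belonging to $y$ is negative exactly on cell $y$. The middle expression in $\gamma_x$ is convex, has slopes in $(0,1)$, and is nonpositive at $t=x+d/8$, where $D_x\le2d$. Hence
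\begin{equation}\label{eq:sandwich}
(t-x-2d)^+\le\gamma_x(t)\le(t-x-d/8)^+ .
\end{equation}
The rule is the maximum of $0$ and the functions $\gamma_x$ over all active $x$. This maximum is admissible, and we use the induced mechanism.

We first check that the rule is truthful for every outcome of the random choices. Suppose that an agent at $t$ lies, and let hats denote the objects computed from his lie. The only cell that can become empty through the lie is a cell containing $t$. Let $x$ be active under the lie, with $\hat\gamma_x(t)>0$. Then $x<t$, so every cell up to $x$ that is empty under the lie is also empty under the truth. Thus $x$ is active under the truth, and $d\le\hat d$.

If $d<\hat d$, then $2d\le\hat d/8$, and \eqref{eq:sandwich} gives $\hat\gamma_x(t)\le\gamma_x(t)$. Suppose that $d=\hat d$. No cell of $W$ contains $t$, so $D_x(t)\ge0$, while a cell of $\hat W\setminus W$ contributes a negative term at $t$. So $\hat D_x(t)\le D_x(t)$, and again $\hat\gamma_x(t)\le\gamma_x(t)$. The rule is therefore truthful.

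For the benefit, let $e_1<e_2<\cdots$ be the empty cells. For $T<k\le2T$, the probability that $e_k$ is the only marked cell among $e_1,\dots,e_{3T}$ is at least $1/(64T)$, and these events are disjoint. So with probability at least $\frac1{256}$ one of them occurs and $(j,k)$ satisfies the conclusion of Lemma~\ref{lem:predict}. Condition on such a pair. Let $i^*$ be the value given by the lemma, let $q$ be one of its indices, and let $\ell^*=\lfloor\lambda(k,q)\rfloor$.

Since $2^{i_0/2}\le\sqrt2\,c$, property (a) shows that $(i^*,\lfloor\ell^*-\lambda(k-K,k)\rfloor)\in V$. So with probability at least $1/(4|V|)$, we have $i=i^*$ and the active cell $e_k$ uses $\ell=\ell^*$. Given this, property (b) shows that its set $W$ equals $\{e_q\}$ with probability at least $p(1-p)^{1/p}\ge p/4$. These events are disjoint for different $q$, and there are at least $1/(4p)$ such indices. So one of them occurs with probability $\Omega(1/c)$.

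Suppose that the event for $q$ occurs. By (b), $q\le3T$, so the functions of all other active cells vanish on cell $e_q$. At the center of that cell, the middle expression in $\gamma_{e_k}$ is at least $d/4-\frac1{128}>0$ and the last expression is negative. The slope of the rule therefore jumps by $\frac1{16}$ at the center, which is at distance at least $g/4$ from every agent.
\end{proof}

\begin{theorem}\label{thm:upper}
Choose $s$ uniformly from $\{3,\dots,\lceil\log n\rceil+5\}$ and let $g=2^{-s}$. With probability $\frac12$, reflect the interval about its midpoint. Then run the mechanism of Theorem~\ref{thm:few} or that of Theorem~\ref{thm:many}, each with probability $\frac12$. This mechanism is strategyproof and $O(\log^{3/2}n)$-approximate for the egalitarian objective.
\end{theorem}

\begin{proof}
It is a mixture of strategyproof mechanisms. Fix a profile. The closed intervals of radius $OPT$ around the agents cover $I$, so $OPT\ge\frac1{2n}$. Hence one choice of $s$ gives $OPT/16<g\le OPT/8$.

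The open interval between an optimal location and its nearest agent is empty and has length $OPT$. So in at least one of the two orientations, $(0,\frac12)$ contains an empty open interval of length $4g$. One of Theorems~\ref{thm:few} and~\ref{thm:many} then applies. The expected benefit is $\Omega(OPT/(c\log n))$, and $c=O(\sqrt{\log n})$.
\end{proof}

\section{Strategyproof Mechanisms on Crowded Profiles}

A mechanism may depend on the names of the agents and on how many of them share each location. We now remove this dependence. Let $M\ge100$ be an integer, and call the points of $P=\{0,\frac1M,\dots,1\}$ \emph{sites}. Fix a set $Q\subseteq P$ of \emph{anchors} that contains $0$ and $1$. A \emph{state} is a set $S\subseteq P\setminus Q$, which we think of as the set of vacant sites.

\begin{theorem}\label{thm:crowd}
Suppose that $n\ge M^8$ and that some strategyproof mechanism for $n$ agents has egalitarian ratio $\rho$. Then there are lotteries $\nu_S$, one for each state, whose potentials $\Psi_S$ satisfy the following.
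\begin{enumerate}
\addtolength{\itemindent}{0.5cm}
\item[(C-1)] $\Psi_S(t)\le\Psi_{S'}(t)$ for all states $S\subseteq S'$ and all anchors $t$.
\item[(C-2)] $\Psi_{S\cup\{x\}}(x)\le\Psi_S(x)$ for all states $S$ and all $x\in P\setminus Q$.
\item[(C-3)] $\E_{Y\sim\nu_S}\operatorname{dist}(Y,P\setminus S)\ge\frac1{2\rho}\max_{y\in I}\operatorname{dist}(y,P\setminus S)$ for all states $S$.
\end{enumerate}
\end{theorem}

\begin{proof}
Averaging over permutations of the agents preserves strategyproofness and does not increase the ratio, so assume that the mechanism is anonymous. Given $S$, put one agent on each site of $P\setminus S$, and place each remaining agent independently on a uniformly random anchor. Let $\nu^1_S$ be the resulting distribution of the facility, with utility function $U^1_S$ and potential $\Psi^1_S$. It satisfies (C-3) with $\rho$ in place of $2\rho$.

Let $x\notin S\cup Q$ be a site and let $S'=S\cup\{x\}$. The profile for $S'$ is obtained from that for $S$ by moving the agent at $x$ to a random anchor. Strategyproofness gives $U^1_{S'}(x)\le U^1_S(x)$.

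Now condition on this anchor being $t$, and let $U^t$ be the resulting utility function. An agent at $t$ does not gain by reporting $x$, so $U^1_S(t)\le U^t(t)$. Let $m\ge n-M$ be the number of randomly placed agents for $S'$, and let $N_t$ be the number of them at $t$. The conditioning multiplies the law of the vector of anchor counts by the density $|Q|N_t/m$, which has mean $1$ and variance less than $|Q|/m$. Utilities lie in $[0,1]$, so
\[
|U^t(t)-U^1_{S'}(t)|\le\sqrt{\frac{M+1}{n-M}}\le\delta,\qquad\text{where }\delta=\frac1{8M^3}.
\]
Thus $U^1_{S'}(t)\ge U^1_S(t)-\delta$ for every anchor $t$. Taking $t=0$ and $t=1$ gives $|U^1_{S'}(0)-U^1_S(0)|\le\delta$. By \eqref{eq:pot},
\[
\Psi^1_{S'}(t)\ge\Psi^1_S(t)-\delta\quad(t\in Q),\qquad\Psi^1_{S'}(x)\le\Psi^1_S(x)+\delta .
\]

It remains to cancel the error $\delta$. Define $e_S$ on $P$ to be $|S|$ on $Q\setminus\{0\}$, to be $-1$ on $S$, and to be $0$ elsewhere. Let $\Psi^2_S$ be the piecewise linear interpolation of $\frac14(t+t^2)+\delta e_S(t)$, $t\in P$. Its second differences are at least $\frac1{2M^2}-4M\delta=0$ and its slopes lie in $[0,1]$, so it is the potential of a lottery $\nu^2_S$. Passing from $S$ to $S'$ raises it by $\delta$ on $Q\setminus\{0\}$ and lowers it by $\delta$ at $x$. All potentials vanish at $0$. Hence $\nu_S=\frac12(\nu^1_S+\nu^2_S)$ has the three properties.
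\end{proof}

Vacating sites in a short interval can therefore change the potential there only slightly.

\begin{corollary}\label{cor:pin}
Let $S\subseteq S'$ be states with $S'\setminus S$ contained in a closed interval $J\subseteq I$. Then $0\le\Psi_{S'}(t)-\Psi_S(t)\le|J|$ for every anchor $t\in J$.
\end{corollary}

\begin{proof}
The first inequality is (C-1). For the second, move a point from $J^-$ to $J^+$, and vacate each site of $S'\setminus S$ when the point reaches it. Follow the value of the current potential at the moving point. It grows at rate at most $1$ during the motion, and by (C-2) it does not grow when a site is vacated. Hence $\Psi_{S'}(t)\le\Psi_{S'}(J^+)\le\Psi_S(J^-)+|J|\le\Psi_S(t)+|J|$.
\end{proof}

\section{Lower Bound on Randomized Mechanisms}

We now show that Theorem~\ref{thm:upper} is best possible up to a constant factor. Let $w$ be a sufficiently large integer, and put
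\[
q=\frac1w,\qquad H=w^2+w,\qquad N=2\cdot3^{H+2w},\qquad M=4^{w^2}3^wN,\qquad\zeta=(2/3)^w .
\]
Let $z_k=4^{k-w^2-1}$. For $k=1,\dots,w^2$, \emph{region} $k$ is $Z_k=[z_k,2z_k]$. Divide it into $N$ \emph{cells} of equal length $g_k=z_k/N$. Note that $g_1=3^w/M$. The anchors are $0$, $1$ and the endpoints of all cells. Throughout the section, $\nu_S$ is a family of lotteries as in Theorem~\ref{thm:crowd}, and $F_S$ is the distribution function of $\nu_S$.

We first work in one region $Z$, with cell length $g$. A \emph{block of height $h$} is a closed interval formed by $3^{h+w}$ consecutive cells. A block of height $0$ is a \emph{box}. The \emph{children} of a block of positive height are its first and last thirds. The following random process can be run from any block $J$ of height $h\le H$.
\begin{enumerate}
\item If $h=0$, choose sites $a<b$ in the closed middle cell of $J$, with probability proportional to $\theta^{M(b-a)}$, where $\theta=1-\frac{w}{100Mg}$. Vacate all sites in the \emph{gap} $(a,b)$.
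\item If $1\le h\le w$, continue from a uniformly random child.
\item If $h>w$, then with probability $1-q$ continue from a uniformly random child. With probability $q$, \emph{split}: choose a uniformly random descendant $A$ of height $h-w$ inside the left child, and likewise $B$ inside the right child, and continue independently from both.
\end{enumerate}
The outcome is a \emph{configuration} $\omega$, consisting of the boxes reached and their gaps. There are at most $w$ splits above any box, so there are at most $2^w$ boxes and fewer than $2^w$ splits. Call a gap \emph{long} if its length is at least $g/2$.

\begin{lemma}\label{lem:long}
A process run from height at least $w^2/4$ produces a long gap with probability at least $\frac12$.
\end{lemma}

\begin{proof}
Let $p_h$ be the probability for height $h$. At least a quarter of the pairs $a<b$ are long, so $p_0\ge\frac14\theta^{Mg}\ge\frac14\cdot4^{-w/100}$. With $\Gamma(p)=2p-p^2$, we have $p_h=p_0$ for $h\le w$, and
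\[
p_h=(1-q)p_{h-1}+q\,\Gamma(p_{h-w})\qquad(h>w).
\]
Induction gives $p_{h-1}\le p_h\le\Gamma(p_{h-w})$ for $h>w$. Apply the recurrence $w$ times and use $(1-q)^w\le\frac12$. This yields $p_{h+2w}\ge\frac12(p_h+\Gamma(p_h))$, which is at least $\frac54p_h$ when $p_h\le\frac12$. The claim follows, since $(5/4)^{\lfloor w/8\rfloor}p_0>1$ for large $w$.
\end{proof}

We allow a fixed set $X$ of sites outside the starting block to be vacant as well, and call $X$ the \emph{context}. Let $S$ be the state consisting of $X$ and the sites vacated by $\omega$. For an interval $J$, the benefit obtained from its gaps is
\[
W(J)=\sum_{\text{gaps }(a,b)\subseteq J}\ \int_{(a,b)}\min\{y-a,\,b-y\}\,d\nu_S(y).
\]
For a block $J$ visited by the process, let $\alpha(J)$ be the left end of the leftmost box reached in $J$, and let $\beta(J)$ be the right end of the rightmost one. Define
\[
L(J)=F_{S\setminus J}(J^+)-F_S(\alpha(J)),\qquad R(J)=F_S(\beta(J))-F_{S\setminus J}(J^-).
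\]
Roughly, these are the amounts of probability drawn from the left and from the right when the gaps of $J$ are opened. The next two lemmas say that a mechanism must draw from both sides, or else lose a factor of order $w$.

Both lemmas are symmetric under reflection. Replacing $\Psi_S(t)$ by $\Psi_S(1-t)+t$ and $F_S(t)$ by $1-F_S(1-t)$ preserves (C-1), (C-2) and Corollary~\ref{cor:pin} for the reflected sites, and exchanges $L$ with $R$. The proofs use neither the value $\Psi_S(0)$ nor the right continuity of $F_S$. So we prove only the statements about $L$.

\begin{lemma}\label{lem:box}
For the process run from a box $J$, in any context,
\[
\E W(J)\le g\Bigl(\E L(J)+\frac{100}w\,\E\nu_S(J)+O(3^{-w})\Bigr).
\]
The same holds with $R$ in place of $L$.
\end{lemma}

\begin{proof}
We use the subscript $ab$ for quantities computed when the gap is $(a,b)$. Let $e$ be the left end of the middle cell, and let $\eta=g/(e-J^-)=O(3^{-w})$. By convexity, Corollary~\ref{cor:pin} and (C-1),
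\[
(e-J^-)F_{ab}(J^-)\le\Psi_{ab}(e)-\Psi_{ab}(J^-)\le\Psi_X(e)+g-\Psi_X(J^-)\le(e-J^-)F_X(J^+)+g .
\]
Thus $L_{ab}\ge-\eta$, and consequently $F_{ab}(J^+)\le F_X(J^+)+\nu_{ab}(J)+\eta$.

Open the gap one site at a time from $a$ to $b$, as in the proof of Corollary~\ref{cor:pin}. With sums taken over the sites $j\in(a,b]$, (C-2) gives
\begin{align*}
\Psi_{ab}(b)&\le\Psi_X(a)+\frac1M\sum_jF_{aj}(J^+)\\
&\le\Psi_X(e)+(b-e)\bigl(F_X(J^+)+\eta\bigr)+\frac1M\sum_j\nu_{aj}(J).
\end{align*}
On the other hand, (C-1) at $e$ gives
\[
\Psi_{ab}(b)=\Psi_{ab}(e)+\int_e^bF_{ab}\ \ge\ \Psi_X(e)+(b-e)F_{ab}(J^-)+\int_{(a,b)}(b-y)\,d\nu_{ab}(y).
\]
The last integral is at least $W_{ab}$. Since $b-e\le g$ and $L_{ab}+\eta\ge0$, we obtain
\[
W_{ab}\le g(L_{ab}+\eta)+\frac1M\sum_j\nu_{aj}(J).
\]
For fixed $a<j$, the total probability of the gaps $(a,b)$ with $b\ge j$ is at most $1/(1-\theta)$ times the probability of $(a,j)$. The last term therefore has expectation at most $\frac{1}{M(1-\theta)}\E\nu_S(J)=\frac{100g}{w}\E\nu_S(J)$.
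\end{proof}

\begin{lemma}\label{lem:block}
For the process run from a block $J_0$ of height at most $H$, in any context,
\[
\E W(J_0)\le g\Bigl(\E L(J_0)+\frac{136}w\,\E\nu_S(J_0)+O(\zeta)\Bigr).
\]
The same holds with $R$ in place of $L$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:box} to each box reached, conditioning on everything except its gap. The boxes are disjoint and there are at most $2^w$ of them, so it suffices to show that
\begin{equation}\label{eq:goal}
\E\sum_{\text{boxes }J}L(J)\le\E L(J_0)+36q\,\E\nu_S(J_0)+O(\zeta).
\end{equation}

If the process passes from $J$ to a child $J'$, then $L(J')\le L(J)$, because $S\setminus J'=S\setminus J$ and $\alpha(J')=\alpha(J)$. Suppose instead that $J$ splits into $A$ and $B$. Put $a=A^+$ and $b=B^-$, so that $b-a\ge|J|/3$. Let $\bar F$ denote the average of a distribution function $F$ over $[a,b]$. Corollary~\ref{cor:pin} gives
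\begin{align*}
\Psi_S(b)&\ge\Psi_{S\setminus B}(b), & \Psi_S(a)&\le\Psi_{S\setminus A}(a)+|A|,\\
\Psi_{S\setminus J}(a)&\le\Psi_{S\setminus B}(a), & \Psi_{S\setminus J}(b)&\ge\Psi_{S\setminus A}(b)-|B|.
\end{align*}
Since $|A|=|B|=3^{-w}|J|$, it follows that
\[
\bar F_S+\bar F_{S\setminus J}\ge\bar F_{S\setminus A}+\bar F_{S\setminus B}-6\cdot3^{-w}.
\]
Distribution functions are nondecreasing, so
\[
L(A)\le\bar F_{S\setminus A}-F_S(\alpha(J)),\qquad L(B)\le F_{S\setminus B}(B^+)-\bar F_S,\qquad\bar F_{S\setminus J}\le F_{S\setminus J}(J^+).
\]
Combining these inequalities,
\begin{equation}\label{eq:split}
L(A)+L(B)\le L(J)+\kappa(J)+6\cdot3^{-w},
\end{equation}
where
\[
\kappa(J)=F_{S\setminus B}(B^+)-\bar F_{S\setminus B}\le3\int_{(a,J^+]}\frac{y-a}{|J|}\,d\nu_{S\setminus B}(y).
\]

We bound the sum of the terms $\kappa(J)$ by showing that a configuration with $B$ deleted looks like an ordinary one. For a configuration $\omega$ with state $S$, let $u(y)$ be the distance from $y$ to the nearest right end of a box of $\omega$ that is at most $y$, and let $u(y)=\infty$ if there is none. For each descendant $J$ of $J_0$, including $J_0$, put
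\[
\phi_J(\omega)=\int_{\{y\in J:\ u(y)\le|J|\}}\frac{u(y)}{|J|}\,d\nu_S(y).
\]
Descendants of equal height are disjoint, and lengths grow by a factor of $3$ with each unit of height. Hence $\sum_J\phi_J(\omega)\le\frac32\nu_S(J_0)$.

If $J$ splits, let $\omega\setminus B$ be the configuration with the boxes in $B$ deleted. In it, $y-a\le u(y)\le|J|$ for all $y\in(a,J^+]$. Thus $\kappa(J)\le3\phi_J(\omega\setminus B)$.

Condition on a block $J$ of height greater than $w$ being visited, and on the configuration outside $J$. With probability at least $\frac12(1-q)^w\ge\frac18$, the next $w$ steps contain no split and the first of them goes to the left child. Given this event, $\omega$ has exactly the law that $\omega\setminus B$ has given that $J$ splits. As $J$ splits with probability $q$,
\[
\E\bigl[\kappa(J)\one\{J\text{ splits}\}\bigr]\le24q\,\E\phi_J(\omega).
\]
Summing over $J$ bounds the expected total of the terms $\kappa(J)$ by $36q\,\E\nu_S(J_0)$. Applying \eqref{eq:split} at each of the fewer than $2^w$ splits now gives \eqref{eq:goal}.
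\end{proof}

Next we define the hard distribution for a region. A \emph{random block} of height $h$ is one that starts at a uniformly random cell among the first $N/2$ cells of the region. To \emph{sample the region}, choose $h$ uniformly from $\{w+1,\dots,H\}$, take a random block of height $h$, and run the process from it, conditioned on splitting at the first step.

By Lemma~\ref{lem:block}, the left part of this first split needs probability from its left, and the right part needs probability from its right. So the whole must hold more probability than one part would hold alone. This cannot happen at every height.

\begin{lemma}\label{lem:region}
Sample the region $Z$, with any context outside $Z$. For every $\epsilon\in(0,1]$,
\[
\E\bigl[W(Z)\,\one\{h\le H-\lfloor\epsilon w^2\rfloor\}\bigr]\le g\Bigl(\frac{138}{\epsilon w}\,\E\nu_S(Z)+O(\zeta)\Bigr).
\]
\end{lemma}

\begin{proof}
For a configuration $\omega$ with state $S$, let $\Phi^-(\omega)$ and $\Phi^+(\omega)$ be the values of $F_S$ at the left end of its leftmost box and at the right end of its rightmost box. Then $0\le\Phi^+-\Phi^-\le\nu_S(Z)$. Let $m_h$ be the expectation of $\Phi^+-\Phi^-$ for the process run from a random block of height $h$. For $h>w$, let $s_h$ be the same expectation conditioned on a split at the first step.

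A descendant lies at most $3^{H+w}$ cells from the start of its ancestor, and its offset is independent of the ancestor's position. So a descendant of a given height that the process reaches from a random block is itself a random block, up to total variation distance $3^{-w}$. Conditioning on the height $i$ of the first split gives
\begin{equation}\label{eq:first}
m_h\ge\sum_{w<i\le h}q(1-q)^{h-i}s_i-3^{-w}.
\end{equation}

Now sample the region with a given $h$. Let $A$ and $B$ be the blocks of the first split, and let $\omega_A$ and $\omega_B$ be the two parts of the configuration. Since distribution functions are nondecreasing,
\[
L(A)+R(B)\le\bigl[\Phi^-(\omega_B)-\Phi^-(\omega)\bigr]+\bigl[\Phi^+(\omega)-\Phi^+(\omega_A)\bigr].
\]
The expectation of the right side is at most $s_h-m_{h-w}+2\cdot3^{-w}$. Apply the $L$ version of Lemma~\ref{lem:block} to $A$, adding the gaps of $B$ to the context. Apply the $R$ version to $B$ in the same way. This gives
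\begin{equation}\label{eq:height}
\E[W(Z)\mid h]\le g\Bigl(s_h-m_{h-w}+\frac{136}w\,\E[\nu_S(Z)\mid h]+O(\zeta)\Bigr).
\end{equation}

Let $D$ be an integer with $H-\lfloor\epsilon w^2\rfloor\le D\le H$. Multiply \eqref{eq:height} by $w^{-2}$, sum over $w<h\le D$, and use \eqref{eq:first}. Since $W(Z)\ge0$, the left side of the lemma is at most
\[
g\Bigl(\frac1{w^2}\sum_{w<i\le D}(1-q)^{(D-w-i+1)^+}s_i+\frac{136}w\,\E\nu_S(Z)+O(\zeta)\Bigr).
\]
For fixed $i$, the coefficients $(1-q)^{(D-w-i+1)^+}$ sum to at most $2w$ over $D\ge i$. There are at least $\epsilon w^2$ choices of $D$, and $w^{-2}\sum_is_i\le\E\nu_S(Z)$. Averaging over $D$ therefore bounds the first term by $\frac2{\epsilon w}\E\nu_S(Z)$.
\end{proof}

Finally, we open the regions from left to right. Each new region has longer gaps than the earlier ones, and (C-1) limits how far the probability spent on earlier regions can be reused.

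\begin{theorem}\label{thm:lower}
Every randomized strategyproof mechanism for $n$ agents has approximation ratio $\Omega(\log^{3/2}n)$ for the egalitarian objective.
\end{theorem}

\begin{proof}
We may assume that $n$ is large and that the ratio $\rho$ is finite. Since $\log M=O(w^2)$, we can choose $w=\Omega(\sqrt{\log n})$ with $M^8\le n$, and take the lotteries of Theorem~\ref{thm:crowd}.

Sample all $w^2$ regions independently, and let $h_j$ be the height drawn in region $j$. Let $S_k$ be the set of sites vacated in regions $1,\dots,k$. For $j\le k$ put $\mu_{k,j}=\E\nu_{S_k}(Z_j)$.

Fix $k$ and let $\epsilon_i=2^{-i-3}$. With probability at least $\frac34$ we have $h_k-w\ge w^2/4$. So by Lemma~\ref{lem:long}, region $k$ has a long gap with probability at least $\frac38$. The probability that $h_{k-i}>H-\lfloor\epsilon_iw^2\rfloor$ for some $0\le i<k$ is at most $\sum_i\epsilon_i\le\frac14$. Hence, with probability at least $\frac18$, region $k$ has a long gap and no height exceeds its threshold.

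On this event, (C-3) shows that the benefit of $\nu_{S_k}$ is at least $g_k/(8\rho)$. Locations outside the gaps give benefit at most $1/M\le3^{-w}g_k$. Apply Lemma~\ref{lem:region} to each region $k-i$, with $\epsilon=\epsilon_i$ and with the rest of $S_k$ as the context. As $g_{k-i}=4^{-i}g_k$, dividing by $g_k$ gives
\begin{equation}\label{eq:need}
\frac1{64\rho}\le\frac{1104}w\sum_{i=0}^{k-1}2^{-i}\mu_{k,k-i}+O(\zeta).
\end{equation}

For $1\le j\le w^2+1$, let $\varphi(k,j)=\E\Psi_{S_k}(z_j)/z_j\in[0,1]$. Each $z_j$ is an anchor, so by (C-1), $\varphi$ is nondecreasing in $k$. For any lottery, $\Psi(z)/z=\E(1-Y/z)^+$. The difference $(1-y/z_{j+1})^+-(1-y/z_j)^+$ is nonnegative on $I$ and at least $\frac12$ on $Z_j$. Therefore
\[
\mu_{k,j}\le2\bigl(\varphi(k,j+1)-\varphi(k,j)\bigr).
\]
Since $\varphi(k,j+1)\le\varphi(k+1,j+1)$, these bounds telescope along each diagonal, and $\sum_{k>i}\mu_{k,k-i}\le2$ for every $i\ge0$. Summing \eqref{eq:need} over $k=1,\dots,w^2$ gives
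\[
\frac{w^2}{64\rho}\le\frac{4416}w+O(w^2\zeta)=O(1/w).
\]
Thus $\rho=\Omega(w^3)=\Omega(\log^{3/2}n)$.
\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:lower} together give our main result.

\begin{corollary}
For one obnoxious facility and $n$ agents on an interval, the optimal egalitarian approximation ratio of randomized mechanisms that are strategyproof in expectation is $\Theta(\log^{3/2}n)$.
\end{corollary}

\section{Future Research}

We have not optimized the constants, and the best ratio for a small number of agents remains open. The lower bound applies to group-strategyproof mechanisms as well, but we have shown only that our mechanism resists deviations by single agents. It would be interesting to know whether coalitions change the exponent. Finally, both proofs use an endpoint of the interval: the mechanism scans from it, and the regions in the lower bound accumulate at it. A space without endpoints, such as a circle, may have a different answer.

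\begin{thebibliography}{99}

\bibitem{AAFL} B.~Awerbuch, Y.~Azar, A.~Fiat and T.~Leighton. Making commitments in the face of uncertainty: how to pick a winner almost every time. In \emph{STOC}, 1996.

\bibitem{survey} H.~Chan, A.~Filos-Ratsikas, B.~Li, M.~Li and C.~Wang. Mechanism design for facility location problems: a survey. In \emph{IJCAI}, 2021.

\bibitem{CLW} H.~Chan, J.~Lin and C.~Wang. Obnoxious facility location problems: strategyproof mechanisms optimizing $L_p$-aggregated utilities and costs. arXiv:2512.18620, 2025.

\bibitem{CYZ} Y.~Cheng, W.~Yu and G.~Zhang. Strategy-proof approximation mechanisms for an obnoxious facility game on networks. \emph{Theoretical Computer Science}, 497, 2013.

\bibitem{Dr} A.~Drucker. High-confidence predictions under adversarial uncertainty. \emph{ACM Transactions on Computation Theory}, 5(3), 2013.

\bibitem{FLSWZ} I.~Feigenbaum, M.~Li, J.~Sethuraman, F.~Wang and S.~Zou. Strategic facility location problems with linear single-dipped and single-peaked preferences. \emph{Autonomous Agents and Multi-Agent Systems}, 34, 2020.

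\bibitem{FS} I.~Feigenbaum and J.~Sethuraman. Strategyproof mechanisms for one-dimensional hybrid and obnoxious facility location models. arXiv:1412.3414, 2014.

\bibitem{HR} J.~D. Hartline and T.~Roughgarden. Optimal mechanism design and money burning. In \emph{STOC}, 2008.

\bibitem{IN} K.~Ibara and H.~Nagamochi. Characterizing mechanisms in obnoxious facility game. In \emph{COCOA}, 2012.

\bibitem{LABRW} A.~Lam, H.~Aziz, B.~Li, F.~Ramezani and T.~Walsh. Proportional fairness in obnoxious facility location. arXiv:2301.04340, 2023.

\bibitem{LP} G.~Last and M.~Penrose. \emph{Lectures on the Poisson Process}. Cambridge University Press, 2017.

\bibitem{LPS} F.~Li, C.~G. Plaxton and V.~B. Sinha. The obnoxious facility location game with dichotomous preferences. arXiv:2109.05396, 2021.

\bibitem{PT} A.~D. Procaccia and M.~Tennenholtz. Approximate mechanism design without money. \emph{ACM Transactions on Economics and Computation}, 1(4), 2013.

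\bibitem{QV} M.~Qiao and G.~Valiant. A theory of selective prediction. In \emph{COLT}, 2019.

\end{thebibliography}

\end{document}
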